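\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\alg}{\texttt{FRESCO}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Minimax Sample Complexity of Federated Representation Learning\\ in the Under-Parameterized Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

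\begin{document}
\maketitle

\begin{abstract}
In under-parameterized federated representation learning, $M$ clients with linear models in $\Rb^d$ share a $k$-dimensional representation that is too small to express those models. The goal is to recover the best rank-$k$ model to average error $\epsilon$. Liu, Shen and Yang (2024) gave a per-client sample bound that grows with the total squared norm of the $M$ models and with the tenth power of an inverse relative spectral gap. We determine the optimal bound. Let $\sigma$ be the label noise level, $\rho$ the largest approximation error of a client, and $\Delta$ the gap after the $k$-th singular value. For incoherent models, under mild dimension conditions, the number of samples per client that is necessary and sufficient is
\[
\sigma^2K_0+\min\{d,\rho^2K_0\},\qquad K_0=\frac{k}{\epsilon^2}\Big(1+\frac dM+\frac{\rho^2}{\Delta^2}\Big).
\]
This holds up to constant factors once $\epsilon$ is smaller than $\rho$ by a logarithmic factor. The upper bound is attained by a polynomial-time federated algorithm, \alg, in logarithmically many rounds. Its one-round version needs no incoherence and already improves the earlier bound. We also prove an excess risk bound that needs no gap. The analysis rests on a Schur complement that can be estimated far below the operator norm of the noise, even when the model matrix has full rank.
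\end{abstract}

\section{Introduction}

Federated representation learning (FRL) trains one representation for all clients and a small head for each of them. Its theory mostly assumes that the matrix $\Phi\in\Rb^{d\times M}$ of client models has rank at most $k$, the dimension of the representation \cite{collins,tripuraneni,niu}. When the clients are numerous and the model is small, this assumption fails. The natural target is then the best rank-$k$ approximation $\Phi_k$ of $\Phi$.

Liu, Shen and Yang \cite{liu} introduced this under-parameterized problem and the algorithm \texttt{FLUTE}. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\Phi$ and let $\Delta=\lambda_k-\lambda_{k+1}$. With the largest permitted step size, their main theorem guarantees average error $\epsilon$ with probability $1-\delta$ when the number of samples per client is of order
\begin{equation}\label{eq:flute}
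\Big(\frac{\lambda_1}{\Delta}\Big)^{10}\,
\frac{k\,\big(d+M+\log\frac1\delta\big)\big(\|\Phi\|_F^2+k\lambda_1^2+k\sigma^2\big)}{M\epsilon^2},
\end{equation}
apart from a $\log\log(1/\epsilon)$ term. The number of rounds is $(\lambda_1/\Delta)^3$ times a logarithm. We know of no later improvement of this bound and no lower bound that captures its dependence on the gap. Three questions remain.
\begin{itemize}
\item \textbf{Local sample size.} If the client models have unit norm, then $\|\Phi\|_F^2=M$ and \eqref{eq:flute} exceeds $d/\epsilon^2$. That is enough for each client to learn alone. Can $\Phi_k$ be recovered from far fewer than $d$ samples per client?
\item \textbf{Cost of a small gap.} Some dependence on $\Delta$ is unavoidable. What is its order, and must it multiply the dimension?
\item \textbf{Cost of misspecification.} When does the part of $\Phi$ that the model cannot express act as additional noise?
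\end{itemize}
We answer all three. Our contributions are the following.
\begin{itemize}
\item \textbf{Algorithm design.} In each round of \alg, a client uploads at most three vectors in $\Rb^d$. The first rounds remove the predictable part of the labels. In the last round, the server corrects the bias of a truncated singular value decomposition (SVD) by a Schur complement. The algorithm does not need to know $\Delta$, $\sigma$ or any singular value.
\item \textbf{Theoretical guarantees.} Theorem~\ref{thm:upper} replaces \eqref{eq:flute} by a bound in which the gap enters quadratically and is added to the dimension term. It also replaces $\|\Phi\|_F^2$ by the squared approximation error of a single client. Theorem~\ref{thm:lower} gives a matching lower bound for all estimators, including centralized ones. Theorem~\ref{thm:risk} bounds the excess prediction risk without a gap.
\item \textbf{Technical contributions.} We estimate $\Phi_k$ for an arbitrary matrix $\Phi$ under noise whose columns have unknown and unequal covariances (Proposition~\ref{prop:server}). The gap may be far smaller than the operator norm of the noise. The bound has no condition number, incoherence parameter or logarithm of the dimension.
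\end{itemize}

\section{Related Work}

\textbf{Representation learning.} For exactly shared linear representations, early guarantees appear in \cite{tripuraneni,du,thekumparampil}. Niu et al.\ \cite{niu} obtain the optimal subspace rate for well-conditioned models, using two independent replicas of each client's local average. Cai, Chakraborty and Kpotufe \cite{cai} remove the condition number from this rate in several settings. Ding, Du and Fang \cite{ding} obtain error $\tilde O(dk/(MN))$ by a first-order method when $d>M$, where $N$ is the number of samples per client. All these results concern $\Phi=\Phi_k$, and we claim no new rate for that case. Approximate sharing is studied in \cite{duan,tian}, with at least of order $d$ samples per task. The bounds of \cite{maurer} allow general misspecification. They concern empirical risk minimization and contain a term of order $N^{-1/2}$ that does not decrease with $M$.

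\textbf{Federated representation learning.} FedRep \cite{collins} converges linearly for exactly low-rank models, and \texttt{FLUTE} \cite{liu} is the closest earlier work for models of higher rank. Our preliminary rounds use the familiar idea that a better iterate has less noisy gradients, as in \cite{collins,thekumparampil} and in singular value projection \cite{jain}.

\textbf{Low-rank matrix estimation.} For random noise, the classical perturbation bounds can be improved \cite{orourke,tran}. The idea of arranging independent observations in a non-symmetric matrix to remove bias is due to Chen, Cheng and Fan \cite{chen}; see also \cite{bao}. Cheng, Wei and Chen \cite{cheng} use it to obtain eigenvector bounds whose gap term depends on the dimension only logarithmically, together with lower bounds. Their result is the closest one to Proposition~\ref{prop:server}. It assumes independent noise entries and an incoherent $n\times n$ signal of exact rank $O(n^{1/4})$, and it loses logarithms and powers of the rank and condition number. We keep their non-symmetric arrangement but use a different estimator and proof. The proof also uses a principle from relative perturbation theory \cite{eisenstat,li}: the stability of an eigenspace under congruence depends only on relative gaps.

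\section{Problem Formulation}

\textbf{Notations.} The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $[Y]_k$ for a rank-$k$ truncated SVD of $Y$, and $\lambda_j(S)$ for the $j$-th largest eigenvalue of a symmetric matrix $S$. A random vector $z$ is \emph{$\nu$-sub-Gaussian} if $\Eb e^{u^\top z}\le e^{\nu^2\|u\|^2/2}$ for all $u$. In particular, it has mean zero. For $Y,Y'\in\Rb^{d\times M}$, put
\[
\Hc(Y,Y')=\begin{pmatrix}0&Y\\ Y'^\top&0\end{pmatrix}.
\]
The positive constants $c,C$ may change from line to line and depend only on the constant $\kappa_x$ below. We write $a\lesssim b$ for $a\le Cb$.

\textbf{Linear model with a common representation.} We use the model of \cite{liu}. Client $i\in[M]$ holds $N$ independent, identically distributed samples
\[
y=x^\top\phi_i+\xi .
\]
The vector $x\in\Rb^d$ is $\kappa_x$-sub-Gaussian with covariance $I_d$, and $\xi$ is $\sigma$-sub-Gaussian and independent of $x$. Clients are independent, and the laws of $x$ and $\xi$ may vary between them. Let $\Phi=[\phi_1,\dots,\phi_M]$ and $1\le k<\min\{d,M\}$. The learner outputs a representation $B\in\Rb^{d\times k}$ and heads $W=[w_1,\dots,w_M]$. Its population risk is $\|BW-\Phi\|_F^2/M$ plus a constant, and is minimized by $B^*W^*=\Phi_k:=[\Phi]_k$. As in \cite{liu}, the estimation error is
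\[
\mathrm{err}=\frac1M\sum_{i=1}^M\|Bw_i-B^*w_i^*\|\le\frac{\|BW-\Phi_k\|_F}{\sqrt M}.
\]

\textbf{Problem parameters.} Set $\lambda_j=0$ for $j>\min\{d,M\}$. The \emph{gap} $\Delta=\lambda_k-\lambda_{k+1}$ is half the quantity with that name in \cite{liu}. Let $V_k$ contain the top $k$ right singular vectors of $\Phi$. Define the \emph{radius}, \emph{residual} and \emph{coherence} by
\[
R=\max_i\|\phi_i\|,\qquad \rho=\max_i\|(\Phi-\Phi_k)e_i\|,\qquad \mu=\frac Mk\max_i\|V_k^\top e_i\|^2 .
\]
Also let $\Gamma=\|\Phi-\Phi_k\|_F$. Then $1\le\mu\le M/k$ and $\lambda_{k+1}\le\Gamma\le\rho\sqrt M$. The problem is under-parameterized exactly when $\rho>0$.

\section{The \alg\ Algorithm}

\subsection{Challenges}

Given a current predictor $\theta_i$ and a fresh batch $\mathcal D$ of $n$ samples, client $i$ can take the gradient step
\begin{equation}\label{eq:replica}
\theta_i+\frac1n\sum_{(x,y)\in\mathcal D}x\,(y-x^\top\theta_i).
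\end{equation}
This is an unbiased estimate of $\phi_i$. We call the matrix with these columns a \emph{replica} of $\Phi$. Its noise has variance at most $\nu^2=C(\sigma^2+\max_i\|\phi_i-\theta_i\|^2)/n$ in each direction. The first challenge is to make $\|\phi_i-\theta_i\|$ small for every client without relying on a gap. The second is that an unbiased replica has a biased spectrum.

\begin{example}\label{ex:bias}
Let $k=1$ and $d=M$. Half the clients have model $(1+M^{-1/2})e_1$, and the others have model $e_2$. Then $\Delta=1/\sqrt2$ and $\rho=1$. Suppose that $Y$ equals $\Phi$ plus independent noise columns, with covariance zero in the first group and $\nu^2I$ in the second. The normalized group indicators $v_1,v_2$ are eigenvectors of $\Eb Y^\top Y$, with eigenvalues $M/2+\sqrt M+1/2$ and $M/2+\nu^2M$. They appear in the wrong order unless $\nu^2\lesssim M^{-1/2}$. In contrast, the estimator below has mean squared error $O(\nu^2)$ per client.
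\end{example}

\subsection{A New Server Estimator}\label{sec:server}

The server receives three independent replicas $Y_0,Y_1,Y_2$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $Y_0$, and put
\[
s=s_k,\qquad \hat\zeta=\max\{\|Y_1-Y_0\|,\|Y_2-Y_0\|\}.
\]
If $s\le100\hat\zeta$ or $s_{k+1}<0.9s$, the server returns $\hat\Phi=[Y_0]_k$. In these cases the $k$-th component is at the noise level or the gap is large, and no correction is needed.

Otherwise the server applies the following \emph{correction}. Let $m=\#\{j:s_j\ge s/2\}$ and write $[Y_0]_m=U_0\Lambda_0V_0^\top$. Complete $Q=2^{-1/2}\binom{U_0}{V_0}$ to an orthogonal matrix $[Q,Q_\perp]$. For a square matrix $H$ of size $d+M$, let $H_{11},H_{12},H_{21},H_{22}$ be its blocks in this basis, and define
\begin{gather*}
S_H(t)=H_{11}+H_{12}(tI-H_{22})^{-1}H_{21},\qquad \bar S_H(t)=\tfrac12\big(S_H(t)+S_H(t)^\top\big),\\
g_H(t)=\tfrac12\big(\lambda_k(\bar S_H(t))+\lambda_{k+1}(\bar S_H(t))\big).
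\end{gather*}
Take $H=\Hc(Y_1,Y_2)$. Starting from $t_0=s$, iterate $t_{j+1}=g_H(t_j)$ for $J=\lceil\log(d+M)\rceil$ steps, and return
\[
\hat\Phi=U_0[\hat S]_kV_0^\top,\qquad \hat S=\bar S_H(t_J).
\]
Thus $Y_0$ selects $m$ candidate directions, and the other two replicas choose $k$ directions within their span. The matrix $S_H(t)-tI$ is a Schur complement of $H-tI$, and the iteration moves $t$ toward the middle of the gap.

\subsection{\alg\ for the Linear Model}

Algorithm~\ref{alg} describes \alg\ (Federated Representation Estimation by Schur COmplements). Every batch is used once.

\begin{algorithm}[h]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} rank $k$, number of preliminary rounds $T\ge0$, working rank $r$.
\STATE Each client forms disjoint batches: three of size $\lfloor N/6\rfloor$ and, if $T\ge1$, another $2T$ of size $\lfloor N/(4T)\rfloor$. The server sets $\Theta=[\theta_1,\dots,\theta_M]=0$.
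\FOR{$T$ rounds}
\STATE The server sends $\theta_i$ to client $i$, who evaluates \eqref{eq:replica} on two of the $2T$ batches. This gives replicas $Y',Y''$.
\STATE The server sets $\Theta=\Pi Y''$, where $\Pi$ projects onto the column space of $[Y']_r$.
\ENDFOR
\STATE The server sends $\theta_i$ to client $i$, who evaluates \eqref{eq:replica} on the three remaining batches. This gives $Y_0,Y_1,Y_2$.
\STATE The server computes $\hat\Phi$ as in Section~\ref{sec:server} and outputs a factorization $\hat\Phi=BW$.
\end{algorithmic}
\end{algorithm}

In the \emph{least-squares variant}, $T=0$ and each client replaces \eqref{eq:replica} by the ordinary least-squares estimate on the batch. In every version the server performs $O(T+\log(d+M))$ spectral decompositions and linear solves of size at most $d+M$.

\section{Theoretical Guarantees}

Fix $\delta\in(0,1)$ and let $p=\log(100/\delta)$. We consider three ways of running \alg. Each has a minimum sample size $N_0$ and an effective noise level $\tau$.
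\[
\begin{array}{lll}
\text{Mode}&N_0&\tau^2\\ \hline
\text{(a) } T=0&\log M+p&\sigma^2+R^2\\
\text{(b) } T\ge1,\ r\ge2\mu k\quad&T\big(r(1+d/M)+\log(MT)+p\big)\quad&\sigma^2+\rho^2+2^{-T}R^2\\
\text{(c) least squares}&d+\log M+p&\sigma^2
\end{array}
\]

\subsection{Main Results}

\begin{theorem}[Sample complexity]\label{thm:upper}
Assume $\Delta>0$. For $\epsilon>0$, let
\[
K=\frac{k}{M\epsilon^2}\Big(d+M+p+\frac{\Gamma^2+p\lambda_{k+1}^2}{\Delta^2}\Big).
\]
In each of the three modes, if $N\ge C(N_0+\tau^2K)$, then with probability at least $1-\delta$,
\[
\mathrm{err}\le\|BW-\Phi_k\|_F/\sqrt M\le\epsilon .
\]
If $\epsilon\ge4\rho$, the last term of $K$ can be deleted and $\Delta=0$ is allowed.
\end{theorem}

\begin{remark}
Mode (a) uses one round and places no condition on $\Phi$ beyond that of \cite{liu}. Since $\Gamma^2\le d\lambda_1^2$, the ratio of \eqref{eq:flute} to $\tau^2K$ is at least
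\[
c\,\Big(\frac{\lambda_1}{\Delta}\Big)^{8}\,\frac{\|\Phi\|_F^2+k\sigma^2}{R^2+\sigma^2}.
\]
The last fraction is always at least one. It is of order $M$ when the client norms and $\sigma$ are comparable. The term $N_0$ is also at most a constant times \eqref{eq:flute}, unless $\epsilon^2>\|\Phi\|_F^2/M$, in which case the zero model is already accurate.
\end{remark}

\begin{remark}
The classical perturbation argument for $[Y_0]_k$, namely Lemma~\ref{lem:trunc} with (F1) below, gives a sample size of order $(\lambda_k/\Delta)^2\tau^2k(1+d/M)/\epsilon^2$. For the matrix of Example~\ref{ex:bias}, with $\sigma\le1$ and constant $\delta$, this is $M/\epsilon^2$, and \eqref{eq:flute} is of order $M^6/\epsilon^2$. Theorem~\ref{thm:upper} requires only $O(\log M+\epsilon^{-2})$ samples. In particular, no client needs enough data to estimate its own model.
\end{remark}

\begin{theorem}[Excess risk without a gap]\label{thm:risk}
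In each of the three modes, for any $\Phi$, if $N\ge CN_0$ then with probability at least $1-\delta$,
\[
\frac{\|BW-\Phi\|_F^2-\|\Phi_k-\Phi\|_F^2}{M}\le C\,\frac{\tau^2k(d+M+p)}{MN}+C\,\tau\rho k\sqrt{\frac{p}{MN}} .
\]
\end{theorem}

We now turn to optimality. Given numbers $\rho\ge0$ and $\Delta,R>0$, let $\mathcal P$ be the set of matrices with residual at most $\rho$, gap at least $\Delta$, radius at most $R$ and coherence at most $16$. Take $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,\sigma^2)$, with $\sigma\ge0$. Let $N^*$ be the least $N\ge1$ for which some estimator, with access to all data, has $\mathrm{err}\le\epsilon$ with probability at least $0.9$ for every $\Phi\in\mathcal P$. Put
\[
K_0=\frac{k}{\epsilon^2}\Big(1+\frac dM+\frac{\rho^2}{\Delta^2}\Big).
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Assume $M\ge4k$, $d\ge C(k+\log M)$ and $R\ge C(\epsilon+\rho+\Delta\sqrt{k/M})$. If $\epsilon\le c\rho$, then
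\[
N^*\ge c\,\big(\sigma^2K_0+\min\{d,\rho^2K_0\}\big).
\]
For every $\epsilon>0$, the same bound holds with the term $\rho^2/\Delta^2$ deleted from $K_0$.
\end{theorem}

\begin{corollary}[Minimax sample complexity]\label{cor}
Under the assumptions of Theorem~\ref{thm:lower}, let $T=\lceil2\log_2(R/\rho)\rceil$. If $\epsilon\le c\rho/\sqrt{T\log(MT)}$, then
\[
N^*\asymp\sigma^2K_0+\min\{d,\rho^2K_0\},
\]
and \alg\ attains this order in at most $T+1$ rounds.
\end{corollary}

\begin{proof}
Take $\delta=0.1$, so that $K\lesssim K_0$ on $\mathcal P$. In mode (b) with $r=32k$, we have $\tau^2\le\sigma^2+2\rho^2$ and $N_0\lesssim\rho^2K_0$. This mode needs $O(\sigma^2K_0+\rho^2K_0)$ samples. Mode (c) needs $O(\sigma^2K_0+d)$. The smaller of the two matches Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The three terms of $K_0$ pay for the heads, the representation, and the separation of the retained directions from the discarded ones. If the clients are repeated copies of a fixed population, then $\Delta^2$ is proportional to $M$. The last two terms then both decrease as $1/M$. The minimum describes the cost of misspecification: in the worst case, the residual acts like label noise of variance $\rho^2$ until each client has of order $d$ samples.
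\end{remark}

\subsection{Proof Sketch}

\textbf{Challenges of the analysis.} The noise in a replica has operator norm up to $\zeta\approx\nu\sqrt{d+M}$. The optimal bound cannot contain $\zeta/\Delta$, so errors of size $\zeta$ must never be divided by the gap. Moreover, $\Phi$ may have full rank, and the coordinates within a noise column are dependent.

\textbf{Main steps of the proof.} First, each preliminary round halves the bound on $\max_i\|\theta_i-\phi_i\|^2$, up to an additive $O(\sigma^2+\rho^2)$. Using the working rank $r>k$ makes this possible without a gap. Second, let $A=\Hc(\Phi,\Phi)$. A martingale over the clients shows that $S_H(t)$ estimates $S_A(t)$ with an error that has no factor of $d$ or $M$. Third, $A-tI$ is congruent to a block-diagonal matrix containing $S_A(t)-tI$, through a matrix within $O(\zeta/s)$ of the identity. If $t$ lies in the gap, this congruence moves the positive eigenspace by $O(\sqrt k\zeta/s)$, however small the gap is. Only the error from the second step is divided by $\Delta$. Appendix~\ref{app:upper} gives the details.

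For the lower bound, we pair the clients and give the members of each pair opposite random residuals. These residuals act as noise but leave $\Phi_k$ exactly unchanged. Three packings then give the three terms of $K_0$; see Appendix~\ref{app:lower}.

\section{Conclusion}

We have determined the sample complexity of linear FRL in the under-parameterized regime, in the range of Corollary~\ref{cor}, and attained it with an efficient federated algorithm. We do not show that the additive term $N_0$ is necessary, and we do not determine the best possible guarantee for \texttt{FLUTE} itself. Unknown client covariances and nonlinear representations are also outside the scope of this work.

\appendix

\section{Analysis of the \alg\ Algorithm}\label{app:upper}

\subsection{Preliminaries}

For subspaces $\Xc,\Yc$ of equal dimension, with orthogonal projectors $P_\Xc,P_\Yc$, we use the metric
\[
\dist(\Xc,\Yc)=\|(I-P_\Xc)P_\Yc\|_F=\|P_\Xc-P_\Yc\|_F/\sqrt2 .
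\]
Besides Weyl's inequality and interlacing, we use the following standard facts.
\begin{itemize}
\item[(F1)] Let $S,S'$ be symmetric $m\times m$ matrices with $\gamma=\lambda_k(S)-\lambda_{k+1}(S)>0$. Their top-$k$ eigenspaces are at distance at most $2\sqrt{\min\{k,m-k\}}\,\|S-S'\|/\gamma$. This is \cite[Theorem 2]{yu}, applied to the eigenspaces and to their complements.
\item[(F2)] If $S$ is symmetric and $D$ is invertible, then $\lambda_j(D^\top SD)=\vartheta_j\lambda_j(S)$ for some $0<\vartheta_j\le\|D\|^2$. This is Ostrowski's theorem \cite[Theorem 4.5.9]{horn}.
\item[(F3)] The tail, moment and exponential-moment definitions of sub-Gaussianity agree up to constants for centered variables. The average of $n$ independent centered variables of sub-exponential norm $O(1)$ is at most $C(\sqrt{q/n}+q/n)$ in absolute value with probability $1-e^{-q}$, for $q\ge1$. Its $L^q$ norm obeys the same bound \cite[Chapter 2]{vershynin}.
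\item[(F4)] If $X$ has $n\ge C(d+q)$ independent isotropic $\kappa_x$-sub-Gaussian rows in $\Rb^d$, then $X^\top X\succeq(n/2)I$ with probability at least $1-2e^{-q}$ \cite[Theorem 4.6.1]{vershynin}.
\end{itemize}

We next record deterministic properties of the correction. Suppose $s>0$ and $s_{k+1}\ge0.9s$, and let $A_0=\Hc(Y_0,Y_0)$. In the basis $[Q,Q_\perp]$ this matrix is block diagonal, with $(A_0)_{11}=\Lambda_0$ and $(A_0)_{22}\preceq(s/2)I$. Let $H$ be any matrix with $\|H-A_0\|\le z\le s/100$. Then $\|H_{12}\|,\|H_{21}\|\le z$. For $t\ge0.8s$, the symmetric part of $tI-H_{22}$ is at least $(t-0.51s)I\succeq(t/3)I$. Hence, for $t,t'\ge0.8s$,
\begin{equation}\label{eq:basic}
\begin{gathered}
\|(tI-H_{22})^{-1}\|\le\frac3t\le\frac4s,\qquad \|S_H(t)-H_{11}\|\le\frac{3z^2}{t},\qquad \|S_H(t)-\Lambda_0\|\le2z,\\
\|S_H(t)-S_H(t')\|\le\frac{16z^2}{s^2}\,|t-t'| .
\end{gathered}
\end{equation}
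By Weyl's inequality, $g_H$ maps $[0.8s,\infty)$ into $[0.93s,1.02s]$, with Lipschitz constant $16z^2/s^2<1$. It therefore has a unique fixed point there.

Taking $z=\hat\zeta$ shows that the estimator is well defined, that $\hat S\succ0$, and that $\lambda_k(\hat S)>s/2>s_{m+1}$. Put $\tilde\Phi=Y_0+U_0(\hat S-\Lambda_0)V_0^\top$ if the correction is applied, and $\tilde\Phi=Y_0$ otherwise. In both cases,
\begin{equation}\label{eq:tilde}
\hat\Phi=[\tilde\Phi]_k,\qquad \|\tilde\Phi-Y_0\|\le2\hat\zeta .
\end{equation}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:risk}}

The main ingredient is the following guarantee for the server estimator.

\begin{proposition}\label{prop:server}
Let $\Phi$ be arbitrary and let $Y_\ell=\Phi+Z_\ell$ for $\ell=0,1,2$. Assume that the $3M$ columns of $Z_0,Z_1,Z_2$ are independent and $\nu$-sub-Gaussian. For $p\ge1$, with probability at least $1-10e^{-p}$,
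\begin{align}
\|\hat\Phi-\Phi_k\|_F&\le C\nu\sqrt{k(d+M+p)}+2\Gamma,\label{eq:p1}\\
\|\hat\Phi-\Phi_k\|_F^2&\le C\nu^2k\Big(d+M+p+\frac{\Gamma^2+p\lambda_{k+1}^2}{\Delta^2}\Big)\quad\text{if }\Delta>0,\label{eq:p2}\\
\|\hat\Phi-\Phi\|_F^2-\Gamma^2&\le C\nu^2k(d+M+p)+C\nu k\,(\Gamma+\sqrt p\,\lambda_{k+1}).\label{eq:p3}
\end{align}
\end{proposition}

\textbf{Overview of the proof.} Step 1 controls the preliminary rounds. Steps 2 and 3 prove Proposition~\ref{prop:server}. We then combine these results. Four auxiliary lemmas are proved in Appendix~\ref{app:aux}.

\subsubsection{Step 1: Reducing the Noise Level}

\begin{lemma}\label{lem:rounds}
In mode (b), if $N\ge CN_0$, then with probability at least $1-8e^{-p}$ the predictors after $T$ rounds satisfy
$\max_i\|\theta_i-\phi_i\|^2\le2^{-T}R^2+16\rho^2+\sigma^2$.
\end{lemma}

\begin{proof}
Let $n=\lfloor N/(4T)\rfloor$ and $q=p+\log(MT)\le n$. Condition on the earlier rounds, and let $b$ be the current value of $\max_i\|\theta_i-\phi_i\|^2$. Write $Y'=\Phi+Z'$ and $Y''=\Phi+Z''$. By Lemma~\ref{lem:couple}, at a cost of $4Me^{-n}$ in probability, we may replace the columns of $Z',Z''$ by independent $\nu$-sub-Gaussian vectors with $\nu^2=C(\sigma^2+b)/n$. The projector $\Pi$ has rank at most $r$ and is independent of $Z''$. By Lemma~\ref{lem:norm}, except with probability $2(M+1)e^{-q}$,
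\[
\|Z'\|\lesssim\nu\sqrt{d+M+q},\qquad \max_i\|\Pi Z''e_i\|\lesssim\nu\sqrt{r+q}.
\]
Weyl's inequality gives $\|(I-\Pi)\Phi\|\le\lambda_{r+1}+2\|Z'\|$. Also $\lambda_{r+1}^2\le\Gamma^2/(r-k)\le M\rho^2/(\mu k)$. Since $\phi_i=\Phi V_kV_k^\top e_i+(\Phi-\Phi_k)e_i$,
\[
\|(I-\Pi)\phi_i\|\le(\lambda_{r+1}+2\|Z'\|)\sqrt{\mu k/M}+\rho\le2\rho+2\|Z'\|\sqrt{\mu k/M}.
\]
The new error of client $i$ is $\Pi Z''e_i-(I-\Pi)\phi_i$, a sum of orthogonal vectors. Using $\mu k\le\min\{r,M\}$, its squared norm is at most
\[
8\rho^2+\frac Cn\big(r(1+d/M)+q\big)(\sigma^2+b)\le8\rho^2+\frac{\sigma^2+b}{2}.
\]
Iterate from $b=R^2$. The total failure probability is at most $8MTe^{-q}=8e^{-p}$.
\end{proof}

\subsubsection{Step 2: Estimating the Schur Complement}

In Steps 2 and 3 we work under the assumptions of Proposition~\ref{prop:server}. Put
\[
A=\Hc(\Phi,\Phi),\qquad \Xi=\Hc(Z_1,Z_2),\qquad H=A+\Xi,\qquad \zeta=C_0\nu\sqrt{d+M+p}.
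\]
By Lemma~\ref{lem:norm}, we can fix $C_0\ge1$ so that $\Pb(\|Z_\ell\|>\zeta)\le2e^{-p}$ for each $\ell$. The next lemma is where the independence of the two blocks of $\Xi$ is used.

\begin{lemma}\label{lem:iso}
Fix $t>0$ with $t\ge10\zeta$. Let $\Psi=\Xi(I-\Xi/t)^{-1}$ if $\|\Xi\|\le\zeta$, and $\Psi=0$ otherwise. Then, for all fixed $u,v$,
\[
\Eb\exp(u^\top\Psi v)\le2\exp(C\nu^2\|u\|^2\|v\|^2).
\]
\end{lemma}

\begin{proof}
Assume $\nu>0$ and rescale so that $t=1$. Then $\zeta\le0.1$ and $\nu^2M\le0.01$. Fix unit vectors $u,v$. We show that
\begin{equation}\label{eq:tail}
\Pb\big(|u^\top\Psi v|>60\nu\sqrt q\big)\le7e^{-q}\qquad\text{for all }q\ge1 .
\end{equation}
This implies $\Eb\exp((u^\top\Psi v)^2/(C\nu^2))\le2$. The lemma then follows from $\vartheta x\le x^2/(C\nu^2)+C\nu^2\vartheta^2/4$. Since $\|\Psi\|\le2\zeta$, it suffices to prove \eqref{eq:tail} when $\nu^2q\le\zeta^2\le0.01$.

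\emph{Adding one client at a time.} Let $a_i,b_i$ be the $i$-th columns of $Z_1,Z_2$, placed in the first $d$ coordinates of $\Rb^{d+M}$. Put $f_i=e_{d+i}$, $u_i=u^\top f_i$, $v_i=v^\top f_i$, and
\[
\Xi_i=\sum_{j\le i}(a_jf_j^\top+f_jb_j^\top).
\]
Then $\|\Xi_i\|\le\|\Xi\|$. Let $G_i=(I-\Xi_i)^{-1}$ if $\|\Xi_i\|\le\zeta$, and $G_i=0$ otherwise, so that $\|G_i\|\le2$. Define
\[
\alpha_i=u^\top G_{i-1}a_i,\qquad \beta_i=b_i^\top G_{i-1}v,\qquad \gamma_i=b_i^\top G_{i-1}a_i\,\mathbf 1\{\|a_i\|\le\zeta\},
\]
and $\hat\alpha_i=\alpha_i+u_i$, $\hat\beta_i=\beta_i+v_i$.

Suppose $\|\Xi\|\le\zeta$. Then $|\gamma_i|\le2\zeta^2\le1/2$, $G_{i-1}f_i=f_i$ and $f_i^\top G_{i-1}=f_i^\top$. The vector $x=G_iv$ satisfies
\[
x=G_{i-1}v+(f_i^\top x)\,G_{i-1}a_i+(b_i^\top x)\,f_i .
\]
Multiplying by $f_i^\top$ and $b_i^\top$ gives $f_i^\top x=v_i+b_i^\top x$ and $b_i^\top x=\beta_i+\gamma_if_i^\top x$. Hence $f_i^\top x=\hat\beta_i/(1-\gamma_i)$, and
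\[
u^\top(G_i-G_{i-1})v=\frac{\hat\alpha_i\hat\beta_i}{1-\gamma_i}-u_iv_i
=v_i\alpha_i+\hat\alpha_i\beta_i+\frac{\gamma_i\hat\alpha_i\hat\beta_i}{1-\gamma_i}.
\]
Since $\Psi=G_M-G_0$, summation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:three}
|u^\top\Psi v|\le\Big|\sum_iv_i\alpha_i\Big|+\Big|\sum_i\hat\alpha_i\beta_i\Big|+2\Big(\sum_i\hat\alpha_i^2\gamma_i^2\Big)^{1/2}\Big(\sum_i\hat\beta_i^2\Big)^{1/2}.
\end{equation}
This also holds trivially when $\|\Xi\|>\zeta$.

\emph{Martingale bounds.} Reveal the columns in the order $a_1,b_1,a_2,b_2,\dots$. Given the columns before $a_i$, the variable $\alpha_i$ is $2\nu$-sub-Gaussian. Given the columns before $b_i$, so are $\beta_i$ and $\gamma_i$, and $\hat\alpha_i$ is known. Let $(\chi_i)$ be any one of these three sequences. For predictable weights $w_i$, the process $\exp(\vartheta\sum w_i\chi_i-2\vartheta^2\nu^2\sum w_i^2)$ is a supermartingale for each $\vartheta$. Therefore
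\begin{equation}\label{eq:m1}
\Pb\Big(\Big|\sum_iw_i\chi_i\Big|>6\nu\sqrt q,\ \sum_iw_i^2\le4\Big)\le2e^{-q}.
\end{equation}
The conditional mean of $\exp(\chi_i^2/(16\nu^2))$ is at most $\sqrt2$. For predictable $\vartheta_i\in[0,1]$, Jensen's inequality then shows that $\exp(\sum\vartheta_i(\chi_i^2/(16\nu^2)-1))$ is a supermartingale. Therefore
\begin{equation}\label{eq:m2}
\Pb\Big(\sum_i\vartheta_i\chi_i^2>16\nu^2\Big(q+\sum_i\vartheta_i\Big)\Big)\le e^{-q}.
\end{equation}
Apply \eqref{eq:m2} with $\vartheta_i=1$ to $\alpha$ and $\beta$. This gives $\sum\alpha_i^2,\sum\beta_i^2\le1$, and so $\sum\hat\alpha_i^2,\sum\hat\beta_i^2\le4$. By \eqref{eq:m1}, each of the first two terms of \eqref{eq:three} is at most $6\nu\sqrt q$. Finally, apply \eqref{eq:m2} to $\gamma$ with $\vartheta_i=\min\{\hat\alpha_i^2/4,1\}$. This gives $\sum\hat\alpha_i^2\gamma_i^2\le128\nu^2q$, so the last term of \eqref{eq:three} is at most $48\nu\sqrt q$. The failure probabilities add up to $7e^{-q}$.
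\end{proof}

\begin{lemma}\label{lem:schur}
Condition on a value of $Y_0$ with $\|Z_0\|\le\zeta$, $s>1000\zeta$ and $s_{k+1}\ge0.9s$. Let $t_*$ be the fixed point of $g_A$, and let $m_0=\Gamma^2/s^2$. Then $m-k\le9m_0$. Outside an event of conditional probability at most $4e^{-p}$, the inequality $\|\Xi\|\le\zeta$ implies that the correction is applied and
\[
\|\hat S-S_A(t_*)\|\le C\nu\sqrt{k+m_0+p}.
\]
\end{lemma}

\begin{proof}
For $j\le m$ we have $\lambda_j\ge s/2-\zeta\ge s/3$, which gives $m-k\le9m_0$. The bounds \eqref{eq:basic} apply to $A$ with $z=\zeta$. Write $t=t_*$ and define
\[
G=Q_\perp(tI-A_{22})^{-1}Q_\perp^\top,\qquad L=Q+GAQ,\qquad F=G-I/t .
\]
These matrices and $t$ are fixed given $Y_0$. They satisfy $\|L\|\le2$ and $\|F\|\le6/s$.

\emph{The Frobenius norm of $F$.} The eigenvalues of $F$ are $-1/t$, repeated $m$ times, and $a/(t(t-a))$ for the eigenvalues $a\le0.51s$ of $A_{22}$. Each of the latter is at most $(5/s)\min\{1,|a|/s\}$ in absolute value. The singular values of $A_{22}$ are bounded by the corresponding ones of $A$, whose nonzero singular values are those of $\Phi$, each repeated twice. Hence
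\[
\|F\|_F^2\le\frac{m}{t^2}+\frac{50}{s^2}\sum_j\min\{1,\lambda_j^2/s^2\}\lesssim\frac{k+m_0}{s^2}.
\]
Let $\Psi$ be as in Lemma~\ref{lem:iso}. By that lemma and Lemma~\ref{lem:norm}, except with probability $4e^{-p}$,
\begin{equation}\label{eq:two}
\|L^\top\Psi L\|+s\,\|F\Psi L\|\lesssim\nu\sqrt{k+m_0+p}.
\end{equation}
From now on assume \eqref{eq:two} and $\|\Xi\|\le\zeta$. Then $\hat\zeta\le2\zeta<s/100$, so the correction is applied.

\emph{The error at $t_*$.} Let $\hat L=Q+Q_\perp(tI-H_{22})^{-1}H_{21}$. Block multiplication gives
\[
(A-tI)L=Q(S_A(t)-tI),\qquad (H-tI)\hat L=Q(S_H(t)-tI),\qquad Q^\top L=Q^\top\hat L=I .
\]
Since $A$ is symmetric, these identities yield $S_H(t)-S_A(t)=L^\top\Xi\hat L$. They also yield $Q_\perp^\top(tI-A)(\hat L-L)=Q_\perp^\top\Xi\hat L$. As $Q^\top(\hat L-L)=0$, this means $\hat L=L+G\Xi\hat L$. Substituting $G=I/t+F$ gives $(I-\Xi/t)\hat L=L+F\Xi\hat L$, and therefore
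\[
\Xi\hat L=\Psi L+\Psi F\Xi\hat L .
\]
We have $\|F\Psi\|\le12\zeta/s\le1/2$. Multiplying the last identity by $F$ shows that $\|F\Xi\hat L\|\le2\|F\Psi L\|$. Multiplying it by $L^\top$ then gives
\[
\varepsilon:=\|S_H(t_*)-S_A(t_*)\|\le\|L^\top\Psi L\|+8\zeta\|F\Psi L\|\lesssim\nu\sqrt{k+m_0+p}.
\]

\emph{The iteration.} Since $S_A(t_*)$ is symmetric, $\|\bar S_H(t_*)-S_A(t_*)\|\le\varepsilon$, and so $|g_H(t_*)-t_*|\le\varepsilon$. Put $\kappa=16\hat\zeta^2/s^2$, so that $\kappa\le1/e$ and $\kappa s\le\hat\zeta$. Then $|t_{j+1}-t_*|\le\kappa|t_j-t_*|+\varepsilon$, whence $|t_J-t_*|\le\kappa^Js+2\varepsilon$. By \eqref{eq:basic},
\[
\|\hat S-S_A(t_*)\|\le\kappa|t_J-t_*|+\varepsilon\le\frac{2\zeta}{d+M}+2\varepsilon .
\]
The first term is at most $C\nu\sqrt p$, which completes the proof.
\end{proof}

\subsubsection{Step 3: From the Schur Complement to the Model}

\begin{proof}[Proof of Proposition~\ref{prop:server}]
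With probability at least $1-10e^{-p}$, we have $\|Z_\ell\|\le\zeta$ for all $\ell$, and the bound of Lemma~\ref{lem:schur} holds whenever its conditions on $Y_0$ do. We work on this event. By \eqref{eq:tilde}, $\hat\Phi=[\tilde\Phi]_k$ with $\|\tilde\Phi-\Phi\|\le5\zeta$. Let $\Xc,\tilde\Xc$ be the subspaces in Lemma~\ref{lem:trunc}. That lemma gives
\begin{equation}\label{eq:master}
\|\hat\Phi-\Phi_k\|_F\le15\sqrt k\,\zeta+2\min\big\{\Gamma,\ \sqrt k\,\lambda_{k+1},\ \lambda_{k+1}\dist(\Xc,\tilde\Xc)\big\},
\end{equation}
which proves \eqref{eq:p1}.

\emph{Two easy cases.} If $s\le1000\zeta$, then $\lambda_{k+1}\le1001\zeta$. If $s>1000\zeta$ and $s_{k+1}<0.9s$, then $\Delta\ge0.09s$ and $\lambda_{k+1}\le s$. In the second case, (F1) applied to $A$ and $A_0$ gives $\dist(\Xc,\tilde\Xc)\lesssim\sqrt k\zeta/s$. In both cases \eqref{eq:master} gives $\|\hat\Phi-\Phi_k\|_F\lesssim\sqrt k\zeta$. This proves \eqref{eq:p2}, and \eqref{eq:p3} follows from \eqref{eq:t2}.

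In the remaining case Lemma~\ref{lem:schur} applies, and $\lambda_{k+1}\le1.01s$ and $\lambda_k\ge0.99s$. For $t\ge0.8s$, block elimination in the basis $[Q,Q_\perp]$ gives
\begin{equation}\label{eq:cong}
A-tI=D^\top\begin{pmatrix}S_A(t)-tI&0\\0&A_{22}-tI\end{pmatrix}D,\qquad
D=\begin{pmatrix}I&0\\-(tI-A_{22})^{-1}A_{21}&I\end{pmatrix}.
\end{equation}
Here $\|D-I\|=\|D^{-1}-I\|\le4\zeta/s$.

\emph{Estimation error.} Assume $\Delta>0$ and take $t=t_*\in[0.93s,1.02s]$. By the fixed-point equation, the $k$-th and $(k+1)$-th eigenvalues of $S_A(t)-tI$ are $\gamma/2$ and $-\gamma/2$ for some $\gamma\ge0$. By \eqref{eq:basic}, $-\gamma/2\ge0.9s-2\zeta-t\ge-0.13s$, whereas $A_{22}-tI\preceq-0.42sI$. So $\pm\gamma/2$ are also the $k$-th and $(k+1)$-th eigenvalues of the block-diagonal matrix in \eqref{eq:cong}. Since $\|D\|^2\le2$, (F2) gives $\gamma\ge\Delta/2$ and $\lambda_k>t>\lambda_{k+1}$.

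Let $\Yc,\hat\Yc\subset\Rb^m$ be the top-$k$ eigenspaces of $S_A(t_*)$ and $\hat S$. The positive eigenspace of $A-tI$ is $\Xc$, and that of the block-diagonal matrix is $Q\Yc$. By construction, $\tilde\Xc=Q\hat\Yc$. Lemma~\ref{lem:cong}, Lemma~\ref{lem:schur} and (F1) give
\[
\dist(\Xc,\tilde\Xc)\le\dist(\Xc,Q\Yc)+\dist(\Yc,\hat\Yc)
\lesssim\frac{\sqrt k\,\zeta}{s}+\frac{\nu}{\Delta}\sqrt{\min\{k,9m_0\}(k+m_0+p)} .
\]
The quantity under the last root is at most $10km_0+kp$, and $\lambda_{k+1}^2m_0\lesssim\Gamma^2$. Substitution into \eqref{eq:master} proves \eqref{eq:p2}.

\emph{Excess risk.} We no longer assume $\Delta>0$. The matrix $A_{11}$ is positive definite and is the symmetric part of $U_0^\top\Phi V_0$. Thus $\langle\Phi,\hat\Phi\rangle=\langle A_{11},[\hat S]_k\rangle$. Expanding the squares gives
\begin{equation}\label{eq:split}
\|\hat\Phi-\Phi\|_F^2-\Gamma^2=\sum_{j\le k}\big(\lambda_j^2-\lambda_j(A_{11})^2\big)+\Big(\|[\hat S]_k-A_{11}\|_F^2-\|[A_{11}]_k-A_{11}\|_F^2\Big).
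\end{equation}
For $j\le k$, use \eqref{eq:cong} with $t=\lambda_j$. The left side has at least $j$ nonnegative eigenvalues and $A_{22}-tI\prec0$. By (F2), $\lambda_j(S_A(t))\ge\lambda_j$. By \eqref{eq:basic}, $\lambda_j(A_{11})\ge\lambda_j-3\zeta^2/\lambda_j>0$. So the sum in \eqref{eq:split} is at most $6k\zeta^2$.

Let $z=\|\hat S-A_{11}\|$. By \eqref{eq:basic} and Lemma~\ref{lem:schur},
\[
z\le5\zeta\qquad\text{and}\qquad z\le4\zeta^2/s+C\nu\big(\sqrt k+\Gamma/s+\sqrt p\big).
\]
With $h$ as in Lemma~\ref{lem:trunc}, interlacing gives $h(A_{11})\le h(\Phi)\le\min\{\Gamma,\sqrt k\lambda_{k+1}\}$. Apply both parts of that lemma to $A_{11}$ and $\hat S$. The last term of \eqref{eq:split} is then at most
\[
Ckz^2+C\sqrt k\,z\min\{\Gamma,\sqrt k\lambda_{k+1}\}\lesssim k\zeta^2+\nu k(\Gamma+\sqrt p\,\lambda_{k+1}).
\]
Here we bounded the minimum by $\Gamma$ for the term $\nu\sqrt k$ of $z$, and by $\sqrt k\lambda_{k+1}$ for the other terms. This proves \eqref{eq:p3}.
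\end{proof}

\subsubsection{Putting the Steps Together}

Let $n=\lfloor N/6\rfloor$. The assumption $N\ge CN_0$ ensures $n\ge p+\log M$.

In mode (a), the predictors $\theta_i=0$ satisfy $\sigma^2+\max_i\|\theta_i-\phi_i\|^2\lesssim\tau^2$. In mode (b), the same holds after the preliminary rounds except with probability $8e^{-p}$, by Lemma~\ref{lem:rounds}. Condition on these predictors. By Lemma~\ref{lem:couple}, except with probability $6Me^{-n}\le6e^{-p}$, the final replicas coincide with matrices that satisfy the assumptions of Proposition~\ref{prop:server} with $\nu^2=C\tau^2/N$.

In mode (c), (F4) shows that all $3M$ design matrices satisfy $X^\top X\succeq(n/2)I$, except with probability $6e^{-p}$. Given these designs, the least-squares errors $(X^\top X)^{-1}X^\top\xi$ are independent and $\sigma\sqrt{2/n}$-sub-Gaussian.

In every mode, \eqref{eq:p1}--\eqref{eq:p3} therefore hold with $\nu^2=C\tau^2/N$, except with probability $24e^{-p}\le\delta$. Theorem~\ref{thm:upper} follows from \eqref{eq:p2}. Its last assertion follows from \eqref{eq:p1}, since $2\Gamma/\sqrt M\le2\rho\le\epsilon/2$. Theorem~\ref{thm:risk} follows from \eqref{eq:p3} and $\lambda_{k+1}\le\Gamma\le\rho\sqrt M$. \qed

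\subsubsection{Auxiliary Lemmas}\label{app:aux}

The first lemma uses the Gaussian averaging argument of \cite{hsu}. Its hypothesis holds for every matrix with independent $\nu$-sub-Gaussian columns.

\begin{lemma}\label{lem:norm}
Let $Z$ be a random matrix with $\Eb e^{u^\top Zv}\le2e^{\nu^2\|u\|^2\|v\|^2/2}$ for all $u,v$. Let $F,L$ be fixed matrices, where $L$ has $m$ columns. For $p\ge1$, with probability at least $1-2e^{-p}$,
\[
\|FZL\|\le C\nu\|L\|\big(\|F\|_F+\|F\|\sqrt{m+p}\big).
\]
\end{lemma}

\begin{proof}
Normalize so that $\nu=\|F\|=\|L\|=1$. For a unit vector $v$ and an independent standard Gaussian vector $g$,
\[
\Eb e^{\|FZLv\|^2/4}=\Eb e^{g^\top FZLv/\sqrt2}\le2\,\Eb e^{\|F^\top g\|^2/4}\le2e^{\|F\|_F^2/2}.
\]
Hence $\|FZLv\|^2\le2\|F\|_F^2+4q$ except with probability $2e^{-q}$. Take $q=p+m\log5$ and a union bound over a $1/2$-net of the unit sphere of $\Rb^m$ with at most $5^m$ points.
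\end{proof}

\begin{lemma}\label{lem:couple}
Fix $\theta_i$ with $\sigma^2+\|\phi_i-\theta_i\|^2\le\tau^2$, and let $z$ be the vector \eqref{eq:replica} minus $\phi_i$. There is a $(C\tau/\sqrt n)$-sub-Gaussian vector $\tilde z$, determined by the batch and an independent coin, with $\Pb(\tilde z\ne z)\le2e^{-n}$.
\end{lemma}

\begin{proof}
The case $\tau=0$ is trivial, so normalize to $\tau=1$. Let $\eta_j=y_j-x_j^\top\theta_i$. Then $z=\frac1n\sum_jx_j\eta_j-(\phi_i-\theta_i)$ has mean zero. By (F3), there is a constant $C'$ with $\Pb(\sum_j\eta_j^2>C'n)\le e^{-n}$. Let $\mathcal B$ be the union of this event and an independent event of probability $e^{-n}$. Then $e^{-n}\le\Pb(\mathcal B)\le2e^{-n}$. Set $\tilde z=z$ off $\mathcal B$, and $\tilde z=\Eb[z\mid\mathcal B]$ on $\mathcal B$. Then $\Eb\tilde z=0$.

Fix a unit vector $u$. The variables $(u^\top x_j)\eta_j$ have sub-exponential norm $O(1)$. For $1\le q\le n$, Jensen's inequality and (F3) give
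\[
\|u^\top\tilde z\|_{L^q}\le\|u^\top z\|_{L^q}\le C\sqrt{q/n}.
\]
Taking $q=n$ shows that the constant value of $|u^\top\tilde z|$ on $\mathcal B$ is at most $C\,\Pb(\mathcal B)^{-1/n}\le eC$. Off $\mathcal B$, the Cauchy--Schwarz inequality gives
\[
|u^\top\tilde z|\le1+\Big(\frac{C'}{n}\sum_j(u^\top x_j)^2\Big)^{1/2}.
\]
For $q\ge n$, (F3) bounds the $L^q$ norm of the right side by $C\sqrt{q/n}$. Thus $\|u^\top\tilde z\|_{L^q}\le C\sqrt{q/n}$ for all $q\ge1$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $\Phi$ be any matrix, with singular values $\lambda_j$, and let $\tilde\Phi=\Phi+Z$. Put $h(\Phi)=(\sum_{j=k+1}^{2k}\lambda_j^2)^{1/2}$. Let $\Xc$ and $\tilde\Xc$ be the column spaces of $\binom{U_k}{V_k}$ and $\binom{\tilde U_k}{\tilde V_k}$, formed from the top $k$ singular vector pairs of the two matrices. Then
\begin{align}
\|[\tilde\Phi]_k-\Phi_k\|_F&\le3\sqrt k\|Z\|+2\min\{h(\Phi),\lambda_{k+1}\dist(\Xc,\tilde\Xc)\},\label{eq:t1}\\
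\|[\tilde\Phi]_k-\Phi\|_F^2-\|\Phi_k-\Phi\|_F^2&\le2\sqrt{2k}\,\|Z\|\,\|[\tilde\Phi]_k-\Phi_k\|_F.\label{eq:t2}
\end{align}
\end{lemma}

\begin{proof}
Let $P_U,P_V,\tilde P_U,\tilde P_V$ project onto the four singular subspaces. Expanding the right side verifies that
\[
[\tilde\Phi]_k-\Phi_k=\tilde P_UZ+(I-\tilde P_U)ZP_V+\tilde P_U(\Phi-\Phi_k)-(\tilde\Phi-[\tilde\Phi]_k)P_V .
\]
Each of the first two terms has Frobenius norm at most $\sqrt k\|Z\|$. Put $a=\|(I-P_U)\tilde P_U\|_F$ and $b=\|(I-P_V)\tilde P_V\|_F\le\sqrt k$. The third term has norm at most $\min\{h(\Phi),\lambda_{k+1}a\}$. By Weyl's inequality, the fourth has norm at most $\min\{h(\Phi),\lambda_{k+1}b\}+\sqrt k\|Z\|$. Since $\Xc$ lies in the range of $\diag(P_U,P_V)$, we have $(a^2+b^2)/2\le\dist(\Xc,\tilde\Xc)^2$. Hence $a+b\le2\dist(\Xc,\tilde\Xc)$, and \eqref{eq:t1} follows.

The inequality $\|[\tilde\Phi]_k-\tilde\Phi\|_F^2\le\|\Phi_k-\tilde\Phi\|_F^2$ bounds the left side of \eqref{eq:t2} by $2\langle Z,[\tilde\Phi]_k-\Phi_k\rangle$. The second matrix has rank at most $2k$, which gives \eqref{eq:t2}.
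\end{proof}

The last lemma is a form of the relative $\sin\Theta$ theorem \cite{eisenstat,li}. We include its short proof.

\begin{lemma}\label{lem:cong}
Let $S$ be symmetric with exactly $k$ positive eigenvalues, and let $D$ be invertible. The squared distance between the positive eigenspaces of $S$ and $S'=D^\top SD$ is at most $k(\|I-D\|^2+\|I-D^{-1}\|^2)$.
\end{lemma}

\begin{proof}
Let $Su=au$ with $a>0$, and $S'u'=-bu'$ with $b\ge0$. From $S'D^{-1}=D^\top S$ we get
\[
(a+b)\,u'^\top u=a\,u'^\top(I-D^\top)u+b\,u'^\top(I-D^{-1})u .
\]
So $u'^\top u$ is a convex combination of two numbers, and
$(u'^\top u)^2\le(u'^\top(I-D^\top)u)^2+(u'^\top(I-D^{-1})u)^2$.
Sum over orthonormal eigenbases of the positive eigenspace of $S$ and the nonpositive eigenspace of $S'$.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:lower}

\subsection{Preliminaries}

We use Birg\'e's inequality \cite[Corollary 2.18]{massart}. For a finite family of laws $(\Pb_\omega)_{\omega\in\Omega}$ with $|\Omega|\ge2$, and disjoint events $\mathcal E_\omega$,
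\begin{equation}\label{eq:birge}
\min_\omega\Pb_\omega(\mathcal E_\omega)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_{\omega,\omega'}\mathrm{KL}(\Pb_\omega\|\Pb_{\omega'})}{\log|\Omega|}\Big\}.
\end{equation}
For an $a\times b$ standard Gaussian matrix $X$, we use $\Pb(\|X\|>\sqrt a+\sqrt b+u)\le e^{-u^2/2}$ \cite{davidson}. We also use the inverse Wishart identity $\Eb\tr(XX^\top)^{-1}=a/(b-a-1)$, valid for $b>a+1$.

\begin{lemma}\label{lem:pack}
There is an absolute constant $C_1\ge1$ with the following property. For all $a,b\ge1$ there is a set $\Omega(a,b)$ of $a\times b$ matrices with unit columns such that $\log|\Omega(a,b)|\ge ab/16$ and, for distinct members $\omega,\omega'$,
\[
\|\omega\|\le C_1\big(1+\sqrt{b/a}\big),\qquad \frac1b\sum_{j=1}^b\|(\omega-\omega')e_j\|\ge\frac12 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:norm}, at least half the matrices with entries $\pm a^{-1/2}$ satisfy the norm bound. Among them, extend a pair $\{\omega,-\omega\}$ to a maximal set $\Omega$ whose members differ pairwise in at least $ab/4$ entries. By Hoeffding's inequality, a Hamming ball of radius $ab/4$ contains at most a fraction $e^{-ab/8}$ of all sign matrices. Maximality gives $|\Omega|^2\ge2|\Omega|\ge e^{ab/8}$. Each column of $\omega-\omega'$ has norm at most $2$, so the sum of the column norms is at least $\|\omega-\omega'\|_F^2/2\ge b/2$.
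\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that an estimator succeeds with $N$ samples per client. Put $\tau^2=\sigma^2+\rho^2\,\mathbf 1\{N\le d/12\}$. We prove
\begin{equation}\label{eq:goal}
N\ge c\,\tau^2K_0 ,
\end{equation}
where the term $\rho^2/\Delta^2$ is included only if $\epsilon\le c\rho$. Considering $N\le d/12$ and $N>d/12$ separately then gives the theorem. We may assume $\tau>0$.

\subsubsection{Step 1: A Residual That Acts as Noise}

Let $d_1=\lfloor d/2\rfloor$, $d_2=d-d_1$, $\ell=\lfloor M/(4k)\rfloor$ and $M_1=2k\ell$. Then $\ell\ge M/(8k)$ and $M/2\le2M_1\le M$. For $A\in\Rb^{d_1\times M_1}$, consider
\[
\Phi=\begin{pmatrix}A&A&0\\G&-G&0\end{pmatrix},
\]
where $G\in\Rb^{d_2\times M_1}$ has independent $\mathcal N(0,\rho^2/(256d_2))$ entries. Apply the Gaussian norm bound with $u=\sqrt{d_2}$ to $G$ and to each of its columns. Since $d_2\ge2k$, except with probability $(M+1)e^{-d/4}\le0.01$,
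\begin{equation}\label{eq:G}
\|G\|\le\rho\sqrt\ell/4,\qquad \max_i\|Ge_i\|\le\rho/4 .
\end{equation}
We have $\Phi\Phi^\top=\diag(2AA^\top,2GG^\top)$. Write $s_j(A)$ for the singular values of $A$, and suppose that
\begin{equation}\label{eq:adm}
s_k(A)\ge\Delta+\max\{s_{k+1}(A),\rho\sqrt\ell/4\},\quad
\max_i\|(A-[A]_k)e_i\|\le\frac\rho2,\quad
\max_i\|[A]_ke_i\|\le\frac{2s_k(A)}{\sqrt\ell}.
\end{equation}
On the event \eqref{eq:G}, the gap of $\Phi$ is then at least $\Delta$, and
\[
\Phi_k=\begin{pmatrix}[A]_k&[A]_k&0\\0&0&0\end{pmatrix}
\]
does not depend on $G$. The residual is at most $\rho$. The coherence is at most $16$, because $\|V_k^\top e_i\|^2\le\|\Phi_ke_i\|^2/\lambda_k^2\le2/\ell$. Every $A$ used below has column norms at most $C(\epsilon+\rho+\Delta/\sqrt\ell)$, so the assumption on $R$ gives $\Phi\in\mathcal P$.

Let $\Pb_A$ be the law of all the data, averaged over $G$. The pairs of clients $(i,M_1+i)$ are independent under $\Pb_A$. In each pair, change the sign of the last $d_2$ covariates of the second client. The $2N$ labels of the pair are then $X_1Ae_i+X_2Ge_i+\xi$, where $X_1,X_2$ are independent standard Gaussian matrices. Given the covariates, the labels are Gaussian with mean $X_1Ae_i$ and covariance
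\[
\Sigma=\sigma^2I_{2N}+\frac{\rho^2}{256d_2}X_2X_2^\top .
\]
If $\sigma>0$, then $\tr\Sigma^{-1}\le2N/\sigma^2$. If $\rho>0$ and $N\le d/12$, then $2N+1\le d_2/2$, and the Wishart identity gives $\Eb\tr\Sigma^{-1}\le1024N/\rho^2$. Since $\Eb X_1^\top\Sigma^{-1}X_1=(\Eb\tr\Sigma^{-1})I$, summing over the pairs yields
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Pb_A\|\Pb_{A'})=\tfrac12\|A-A'\|_F^2\,\Eb\tr\Sigma^{-1}\le\frac{CN}{\tau^2}\|A-A'\|_F^2 .
\end{equation}

Now let $(A_\omega)_{\omega\in\Omega}$ satisfy \eqref{eq:adm}, and suppose that their targets $\Phi_k$ are more than $2\epsilon$ apart in average column norm. The events that the output is within $\epsilon$ of the respective targets are disjoint. Each has probability at least $0.9\cdot0.99>2e/(2e+1)$ under its own law. By \eqref{eq:birge} and \eqref{eq:KL},
\begin{equation}\label{eq:reduce}
N\ge\frac{c\,\tau^2\log|\Omega|}{\max_{\omega,\omega'}\|A_\omega-A_{\omega'}\|_F^2}.
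\end{equation}

\subsubsection{Step 2: The Heads and the Representation}

For $a\in\{k,2k\}$, let $J_a=[I_a,\dots,I_a]\in\Rb^{a\times M_1}$. Matrices with fewer than $d_1$ rows are padded with zero rows. Put $h=9\epsilon$ and $\beta=8C_1h+\rho+\Delta/\sqrt\ell$, and consider the two families
\[
A_\omega=\beta J_k+h\omega,\quad\omega\in\Omega(k,M_1);\qquad\qquad
A_\omega=\binom{\beta I_k}{h\omega}J_k,\quad\omega\in\Omega(d_1-k,k).
\]
In the first family, $s_k(A_\omega)\ge\beta\sqrt{2\ell}-3C_1h\sqrt\ell\ge\beta\sqrt\ell$. In the second, $s_k(A_\omega)\ge\beta\sqrt{2\ell}$. In both, the rank is $k$ and the column norms are at most $2\beta$, so \eqref{eq:adm} holds. By Lemma~\ref{lem:pack}, the targets are at least $(2M_1/M)(h/2)\ge h/4>2\epsilon$ apart. Also $\|A_\omega-A_{\omega'}\|_F^2\le4h^2M_1\lesssim M\epsilon^2$. The two families have $\log|\Omega|\ge ckM$ and $\log|\Omega|\ge ckd$, respectively. Thus \eqref{eq:reduce} gives
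\[
N\ge c\,\frac{\tau^2k}{\epsilon^2}\qquad\text{and}\qquad N\ge c\,\frac{\tau^2kd}{M\epsilon^2}.
\]

\subsubsection{Step 3: The Gap}

Assume $\epsilon\le\rho/(130C_1)$ and put $h=65\epsilon/\rho$. For $\omega\in\Omega(k,k)$ we have $\|h\omega\|\le1$. Define $P_\omega$ by
\[
2P_\omega-I_{2k}=\begin{pmatrix}(I-h^2\omega\omega^\top)^{1/2}&h\omega\\ h\omega^\top&-(I-h^2\omega^\top\omega)^{1/2}\end{pmatrix}.
\]
The right side is symmetric, squares to the identity and has trace zero. So $P_\omega$ is an orthogonal projector of rank $k$. Since $1-\sqrt{1-x^2}\le x$ on $[0,1]$, we have $\|P_\omega-\diag(I_k,0)\|_F\le h\|\omega\|_F=h\sqrt k$. Let
\[
A_\omega=\Big(\frac\rho2I_{2k}+\frac{\Delta}{\sqrt\ell}P_\omega\Big)J_{2k}.
\]
Since $J_{2k}J_{2k}^\top=\ell I$, its nonzero singular values are $\rho\sqrt\ell/2+\Delta$ and $\rho\sqrt\ell/2$, each repeated $k$ times. Moreover,
\[
[A_\omega]_k=\Big(\frac\rho2+\frac{\Delta}{\sqrt\ell}\Big)P_\omega J_{2k}.
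\]
Hence \eqref{eq:adm} holds. Column $k+j$ of $P_\omega-P_{\omega'}$ has norm at least $(h/2)\|(\omega-\omega')e_j\|$. The last $k$ columns are used equally often and account for $M_1\ge M/4$ clients. The targets are therefore at least
\[
\frac14\cdot\frac\rho2\cdot\frac h2\cdot\frac12=\frac{65\epsilon}{32}>2\epsilon
\]
apart. On the other hand, $\|A_\omega-A_{\omega'}\|_F^2=\Delta^2\|P_\omega-P_{\omega'}\|_F^2\le4k\Delta^2h^2$, and $\log|\Omega|\ge k^2/16$. By \eqref{eq:reduce},
\[
N\ge c\,\frac{\tau^2k\rho^2}{\Delta^2\epsilon^2}.
\]
Together with Step 2, this proves \eqref{eq:goal} and Theorem~\ref{thm:lower}. \qed

\end{document}
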